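# The Cost of Avoiding One Uncertain Obstacle in Temporal Logic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large disturbance feedback policies for temporal logic tasks must be, and how hard they are to find. Our lower bounds use a very simple task: a single integrator with bounded speed must avoid one obstacle, whose time-correlated trajectory lies in a known polytope. On the line, a robustly safe piecewise-affine policy can need $2^{2^{\Theta(N)}}$ pieces over a horizon of $N$ steps, and this order is tight. With convex pieces, a violation probability of $\epsilon$ can require $2^{\Omega(1/\epsilon)}$ pieces at horizon $O(\log(1/\epsilon))$. Both bounds use instances with very small clearance. Deciding whether a safe causal policy exists on the line is complete for alternating exponential time with polynomially many alternations. Hence no exact mixed-integer linear reformulation can be computed in polynomial time, unconditionally. For affine policies in the plane, the problem is complete for the existential theory of the reals.

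## 1 Introduction

An autonomous vehicle must complete its task while other agents move unpredictably. Linear temporal logic (LTL) describes such tasks, and disturbance feedback lets the vehicle react to what it has seen. Under convex constraints, affine disturbance feedback can be optimized by convex programming [9]. In this paper we determine what happens when one uncertain obstacle is added.

Sessa, Frick, Wood and Kamgarpour [20], building on [7], synthesize feedback policies for LTL tasks by mixed-integer programming. They parametrize the policy, for example as piecewise affine, and keep the binary variables of the specification constant on the cells of a partition. This gives an inner approximation. In their overtaking case study, performance improves as the partition is refined from one to nine cells, following [18]; see also [2]. Their results leave open how many cells can be necessary, and whether a better encoding could be both exact and small.

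Lower bounds are known for related problems. Planning among many moving obstacles is NP-hard in the plane [4], and it is PSPACE-hard in three dimensions [19]. Compliant motion planning under uncertainty is NEXP-hard in three dimensions, where plans may be exponentially long [4]. Multistage robust problems with discrete decisions are complete for levels of the polynomial hierarchy or for PSPACE [8, 10]. Further robust linear and integer programs are classified in [17], and the number of policies needed in two-stage problems is bounded in [13]. None of these results covers a fully observed scalar system with one obstacle and a short horizon.

We use the specification of the case studies in [20]: never hit the truck. The car is a single integrator, and the possible truck trajectories form a known polytope. We prove the following.

i) On the line, the worst-case number of affine pieces is $2^{2^{\Theta(N)}}$, even with cells of arbitrary shape. For convex cells, the lower bound persists when a violation probability $2^{-O(N)}$ is allowed (Theorem 4.2).

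ii) On the line, the existence of a safe causal policy is AEXP(poly)-complete (Theorem 4.4). This one task is therefore as hard as robust synthesis for all linear systems and all LTL formulae.

iii) The existence of a safe affine policy is in NP on the line and is $\exists\mathbb R$-complete in the plane (Theorem 5.1).

The closest earlier results concern the theory of real addition. Its complexity was determined in [6, 5, 1], and doubly exponential bounds for quantifier elimination appear in [22, 3]. They transfer easily to control problems if the state may store every past input and the specification may be arbitrary. We borrow the recursion of Fischer and Rabin [6], and its use with the tent map from Brown and Davenport [3]. The new step is to simulate arbitrarily many real quantifiers with one state and one fixed obstacle. To keep the car from escaping, the truck has to copy the car's position, so the truck's trajectory stores the car's decisions.

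**Notation.** We write $\mathbf 1=(1,1)$, and $F^j$ for the $j$-th iterate of a map $F$. A parallelotope is an injective affine image of a cube and need not have full dimension. AEXP(poly) is the class of problems decided by alternating Turing machines in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It contains NEXP. The class $\exists\mathbb R$ consists of the problems reducible to real solvability of polynomial equations and inequalities. All reductions run in polynomial time.

## 2 Problem formulation

### 2.1 Robust policy synthesis problem

We work in the *linear case* of [20, Section 4.2]. The dynamics are $x_{k+1}=Ax_k+Bu_k+c(w_k)$ with $c$ affine and $x_0$ given. Each atomic proposition is a system of affine inequalities in $(x,w)$, and the state and input constraints are polyhedral. The disturbance $\mathbf w=(w_0,\dots,w_N)$ ranges over a polytope
$$\mathbf W=\{g+G\theta:\theta\in\Theta\}.$$
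In decision problems all data are rational, $\Theta$ is given by inequalities, and $g,G$ are listed explicitly. The input therefore has size at least $N$.

A policy is *causal* if $u_k$ depends only on $w_0,\dots,w_k$. In particular, $x_k$ is fixed before $w_k$ is observed. A policy is *safe for* $\mathbf w$ if the resulting trajectory satisfies the specification and the constraints. It is *safe* if this holds for all $\mathbf w\in\mathbf W$. Given a distribution on $\mathbf W$, the *violation probability* $V$ is the probability that the policy is not safe for $\mathbf w$.

A causal policy has $P$ *pieces* if $\mathbf W$ can be partitioned into $P$ cells on each of which the policy is affine. The cells are arbitrary sets unless we call them convex.

### 2.2 Avoiding a single truck

The *truck problem* is given by
$$x_{k+1}=x_k+u_k,\qquad x_0=0,\qquad \|u_k\|_\infty\le1,\qquad \varphi=\square\neg p_{\rm truck},$$
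where $p_{\rm truck}$ holds if $\|x-w\|_\infty\le10$. Thus $\varphi$ requires $\|x_k-w_k\|_\infty>10$ for $k=0,\dots,N$. The car and the truck move either on the line or in the plane. An instance consists only of $N$ and $\mathbf W$.

**Remark 2.1.** Correlation over time is essential. On the line, if $\mathbf W=\prod_k[\underline w_k,\overline w_k]$, the car must simply avoid the fixed intervals $[\underline w_k-10,\overline w_k+10]$. Its safely reachable set at time $k$ is a union of at most $k+1$ intervals and can be computed in polynomial time.

## 3 Reformulation as a game

We first show that the truck problem on the line simulates a simple game. We then encode quantified linear inequalities in that game.

### 3.1 Gate games

**Definition 3.1 (Gate game).** A gate game has $m$ rounds. Round $i$ has three affine functions $\ell_i^0,\ell_i^1,\ell_i^2:[-1,1]^i\to[-2,2]$ of $(\theta_1,\dots,\theta_i)$. In this round the car chooses $z_i\in(-1,1)$, and then the truck reveals $\theta_i\in[-1,1]$. The car *passes* if
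$$z_i<\ell_i^0\qquad\text{or}\qquad z_i>\max\{\ell_i^1,\ell_i^2\}.$$
It wins if it passes in some round.

We associate with the game an instance of the truck problem with $N=30m+2$ and $\Theta=[-1,1]^m$. Put $w_0=60$, $w_{N-1}=10$ and $w_N=-9$. At time $k=30(i-1)+t$, place the truck as follows.

| $t$ | $w_k$ | interval covered |
|---|---|---|
| $1$ | $10$ | $[0,20]$ |
| $2$ | $-11$ | $[-21,-1]$ |
| $3$ | $60+\theta_i$ | inside $[49,71]$ |
| $4,\dots,27$ | $60$ | $[50,70]$ |
| $28$ | $2\ell_i^1+15$ | $[2\ell_i^1+5,\ 2\ell_i^1+25]$ |
| $29$ | $2\ell_i^2+16$ | $[2\ell_i^2+6,\ 2\ell_i^2+26]$ |
| $30$ | $2\ell_i^0-17$ | $[2\ell_i^0-27,\ 2\ell_i^0-7]$ |

The map $\theta\mapsto\mathbf w(\theta)$ is affine and injective, so $\mathbf W$ is a parallelotope.

**Lemma 3.2.**

*a) If the car has a winning strategy in the game, the instance has a safe causal policy.*

*b) For any causal policy, $z_i:=x_{30i-27}/2$ depends only on $\theta_1,\dots,\theta_{i-1}$. If the policy is safe for $\mathbf w(\theta)$, there is an $i$ such that $z_1,\dots,z_i\in(-1,1)$ and $z_i$ passes.*

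*Proof.* Write $x(t)$ for the position at local time $t$ of the current round.

a) Until it passes, the car starts each round at $0$. It computes its move $z_i$ and visits
$$x(1)=(z_i-1)/2,\qquad x(2)=z_i,\qquad x(3)=2z_i.$$
These steps are admissible and avoid the truck. The car then observes $\theta_i$.

If $z_i$ does not pass, the car returns to $0$ and waits. The last three intervals of the table lie in $[1,29]$, $[2,30]$ and $[-31,-3]$, so this is safe.

If $z_i>\max\{\ell_i^1,\ell_i^2\}$, the car drives right at full speed. Then $x(28)=2z_i+25$ and $x(29)=2z_i+26$ lie beyond the truck. Otherwise, if $z_i<\ell_i^0$, it drives left at full speed, and $x(30)=2z_i-27$ lies beyond the truck. At the remaining times among $t=28,29,30$, the car and the truck are on opposite sides of $0$.

After passing, the car continues until $|x|=40$ and stays there. From $t=30$ on it has $|x|>25$, so it avoids $[-21,20]$. It reaches $|x|=40$ within 15 more steps, before local time 28 of the next round. The truck never covers $\pm40$.

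b) The first claim follows from causality and the table. Suppose that the trajectory is safe and that round $i$ starts with $|x(0)|<11$, as the first round does. Avoiding the truck forces $x(1)\in(-12,0)$ and then $x(2)\in(-1,1)$. Hence $z_i\in(-1,1)$.

Suppose that $z_i$ does not pass. If $z_i\le\ell_i^1$, then $x(28)\le2\ell_i^1+25$, so safety gives $x(28)<2\ell_i^1+5\le9$. Otherwise $z_i\le\ell_i^2$, and in the same way $x(29)<10$. In both cases $x(30)<11$. Moreover, $z_i\ge\ell_i^0$ gives $x(30)\ge2\ell_i^0-27$, so safety gives $x(30)>2\ell_i^0-7\ge-11$. The next round therefore starts with $|x|<11$ as well.

If the car never passes, we obtain $x_{N-1}\in(-12,0)$ and $x_N\in(-13,1)$. At time $N$ the truck covers $[-19,1]$, a contradiction. ∎

**Remark 3.3.** The jumps of the truck can be replaced by lane changes. Divide each step into $q\ge2$ substeps, and confine the car to the horizontal axis of the plane, with step bound $1/q$. Remove $\theta_i$ from row $t=3$ and interpolate the truck's horizontal position linearly. At fractional time $\tau\in[0,1)$, give the truck the vertical position $10+\tau(1-\tau)$, and add $(1+\theta_i)/q$ at $t=3$. The truck now moves $O(1/q)$ per substep, touches the car's lane only at the original instants, and reveals nothing earlier than before. The proof of Lemma 3.2 is unchanged.

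### 3.2 Encoding of quantified constraints

An *open formula* is built from strict affine inequalities using $\wedge$, $\vee$, universal quantifiers over $[-1,1]$ and existential quantifiers over $(-1,1)$. Negation is not allowed, but $a\ne b$ can be written as $a<b\vee a>b$. The *size* is the number of inequalities and quantifiers.

**Lemma 3.4.** *An open sentence can be converted in polynomial time into an equivalent sentence*
$$\Phi=\mathsf Q_1\theta_1\cdots\mathsf Q_r\theta_r\ \bigvee_{j=1}^s(f_j>0\wedge g_j>0),\tag{1}$$
*where $r+s$ is linear in the size and $f_j,g_j:[-1,1]^r\to[-1,1]$ are affine. The conversion takes a prenex form and appends only universal variables.*

*Proof.* Pass to prenex form and scale each inequality $f>0$ so that $|f|\le1$ on the cube. Reading $\wedge$ as minimum and $\vee$ as maximum gives each subformula of the matrix a value in $[-1,1]$. This value is positive exactly when the subformula holds.

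Introduce a universal variable $y$ for each binary connective. Let $a,b$ be the variables or affine functions belonging to its two arguments. Add the term $(y<a\wedge y<b)$ for a conjunction, and the two terms $y<a$ and $y<b$ for a disjunction.

If all these terms fail, every $y$ is at least the value of its subformula, by induction. They do all fail when every $y$ equals that value. Adding the term $y_{\rm root}>0$ therefore gives an equivalent formula. Finally, rescale and write single inequalities twice. ∎

For $\Phi$ as in (1) and $\rho\in\{0,\frac12\}$, the gate game $\Gamma_\rho(\Phi)$ has one round for each variable, followed by one round for each term.

| round | $\ell_i^0$ | $\ell_i^1$ | $\ell_i^2$ |
|---|---|---|---|
| universal $\theta_i$ | $-1$ | $1$ | $1$ |
| existential $\theta_i$ | $\theta_i-\rho$ | $\theta_i+\rho$ | $\theta_i+\rho$ |
| term $j$ | $-1$ | $1-f_j$ | $1-g_j$ |

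A universal round cannot be passed. An existential round is passed exactly when $|z_i-\theta_i|>\rho$. A term round can be passed exactly when its term is true, and the car knows $f_j$ and $g_j$ before it moves. The *residual sentence* is what remains of $\Phi$ after substituting the values revealed so far.

**Proposition 3.5.** *The instance associated with $\Gamma_0(\Phi)$ has a safe causal policy if and only if $\Phi$ is true. Moreover, if $\Phi$ starts with $\forall\theta_1\exists\theta_2$, then for every safe policy and every $\theta_1$, the value $\theta_2=z_2(\theta_1)$ lies in $(-1,1)$ and leaves a true residual sentence.*

*Proof.* Let $\Phi$ be true. In each existential round the car plays a witness for the residual sentence. Either it passes, or $\theta_i=z_i$ and the residual sentence stays true. If the car reaches the term rounds without passing, some term is true and it passes there. Lemma 3.2a gives a safe policy.

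Let $\Phi$ be false and fix a causal policy. Construct $\theta$ round by round. In a universal round, choose a value that keeps the residual sentence false. In an existential round, put $\theta_i=z_i$ if $z_i\in(-1,1)$, and $\theta_i=0$ otherwise. This also keeps it false. All terms end up false, and no $z_i\in(-1,1)$ passes. By Lemma 3.2b the policy is not safe.

For the last claim, round 1 cannot be passed, so Lemma 3.2b gives $z_2\in(-1,1)$. If $\theta_2=z_2$ left a false residual sentence, the same construction could be started in round 3. ∎

The next lemma adapts the recursion of [6] to open formulae.

**Lemma 3.6.** *Let $F:[-1,1]\to[-1,1]$ be a fixed minimum or maximum of rational affine functions. There is an open formula $D_n^F(a,y)$ of size $O(n+1)$ that expresses $y\ne F^{2^n}(a)$ on $[-1,1]^2$. It has $n$ existential variables, and each such variable $b$ occurs only as $b>0$ or $b<0$.*

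*Proof.* For $n=0$, expand $y<F(a)\vee y>F(a)$. Define $D_{n+1}^F(a,y)$ as
$$\forall e\,\exists b\,\forall a'\,\forall y'\ \Big[\big(b<0\wedge(a',y')\ne(a,e)\big)\vee\big(b>0\wedge(a',y')\ne(e,y)\big)\vee D_n^F(a',y')\Big].$$
The part after $\exists b$ is equivalent to $D_n^F(a,e)$ if $b<0$ and to $D_n^F(e,y)$ if $b>0$. It is false if $b=0$. The formula therefore says that no $e$ satisfies both $e=F^{2^n}(a)$ and $y=F^{2^n}(e)$. Since $D_n^F$ occurs only once, the size grows by a constant. ∎

## 4 Bounds for causal policies

### 4.1 The number of pieces

We begin with an upper bound, which follows from standard linear quantifier elimination [5, 22].

**Proposition 4.1.** *In the linear case, let $\mu$ be the total number of scalar inputs and disturbances over the horizon. Suppose that $\mathbf W$, the constraints and the atomic propositions at all times involve $h\ge2$ affine inequalities in these variables. If a safe causal policy exists, then one exists with at most $(3h)^{2^\mu}$ convex pieces, on each of which every atomic inequality has a constant truth value.*

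*Proof.* See Appendix A. ∎

For the truck problem on the line with a parallelotope $\mathbf W$, we have $\mu=2N+1$ and $h\le6(N+1)$. Thus $2^{2^{O(N)}}$ pieces suffice. The next theorem shows that this order is attained.

**Theorem 4.2.** *For every $n\ge1$ there are two instances of the truck problem on the line, each with $N=O(n)$, a parallelotope $\mathbf W$ and a safe piecewise-affine policy, with the following properties.*

*a) In the first, every safe piecewise-affine policy has at least $2^{2^n-1}$ pieces, whatever the shape of its cells.*

*b) In the second, there is a distribution with support $\mathbf W$ under which every causal policy with $P$ convex pieces satisfies*
$$V\ \ge\ 2^{-n-3}\Big(1-\frac{4P}{2^{2^n}}\Big).$$

*Proof.* Put $M=2^n$, $S(a)=1-2|a|$ and $R(a)=a/2$. The graph of $S^M$ consists of $2^M$ segments of slope $\pm2^M$. At the points $-1+j2^{1-M}$, its values alternate between $-1$ and $1$.

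a) Consider the open sentence
$$\forall\theta_1\,\exists\theta_2\,\forall y\,\forall\eta\ \Big[D_n^S(\theta_1,y)\vee D_n^R(1,\eta)\vee|\theta_2-y|<\eta\Big].$$
Its residual sentence after two rounds says $|\theta_2-S^M(\theta_1)|<2^{-M}$, so the sentence is true. Apply Lemma 3.4 and take the instance of $\Gamma_0$. It has $N=O(n)$, and it has a safe piecewise-affine policy by Propositions 3.5 and 4.1. By Proposition 3.5, every safe policy satisfies
$$|z_2(\theta_1)|<1,\qquad|z_2(\theta_1)-S^M(\theta_1)|<2^{-M}\qquad\text{for all }\theta_1\in[-1,1].\tag{2}$$

Restrict a policy with $P$ pieces to the segment $\mathbf w(\theta_1,0,\dots,0)$. At each point, $z_2$ agrees with one of $P$ affine functions of $\theta_1$. We bound the length of the set on which one such function satisfies (2).

If its slope is at most $2^{M-1}$ in absolute value, the second inequality holds on length at most $4\cdot2^{-2M}$ within each segment of $S^M$. The total is at most $4\cdot2^{-M}$. If the slope is larger, the first inequality holds on length at most $4\cdot2^{-M}$. Covering $[-1,1]$ therefore requires $P\ge2^{M-1}$.

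b) Consider the true open sentence
$$\forall\theta_1\,\exists\theta_2\,\forall y\ \Big[D_n^S(\theta_1,y)\vee\big(\theta_2>0\wedge y>-\tfrac12\big)\vee\big(\theta_2<0\wedge y<\tfrac12\big)\Big].$$
Apply Lemma 3.4 and take the instance of $\Gamma_{1/2}$.

There are $n+1$ existential variables. Only their signs matter, and a nonzero witness exists whenever a witness exists. In an existential round, let the car play $z_i=\pm\frac34$ with the sign of a witness. Either it passes, or $\theta_i$ has that sign. As before, a safe piecewise-affine policy exists.

Define a random $\theta$, independently of any policy, as follows.

- The value $\theta_1$ is uniform on $Z=\{-1+j2^{1-M}:0\le j<2^M\}$.
- The existential variables are independent and uniform on $\{-\frac12,\frac12\}$.
- Every other universal variable is a fixed function of the earlier values, chosen to keep the residual sentence false whenever it is false.
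- In the term rounds, $\theta_i=0$.

Fix a causal policy. Let $\sigma_i=1$ if $z_i\ge0$ and $\sigma_i=-1$ otherwise. Call $\theta_1\in Z$ *bad* if $\sigma_2\ne S^M(\theta_1)$.

Each $\sigma_i$ is determined before $\theta_i$ is drawn. Hence, conditionally on $\theta_1$, with probability $2^{-n-1}$ we have $\theta_i=\sigma_i/2$ in every existential round. In this event, no $z_i\in(-1,1)$ passes an existential round. If $\theta_1$ is also bad, the residual sentence is false after round 2 and stays false, so no term round can be passed. By Lemma 3.2b, the policy is not safe for $\mathbf w(\theta)$.

Suppose the policy has $P$ convex pieces. Then $z_2$ is affine on each of at most $P$ intervals that partition $[-1,1]$. Thus $\sigma_2$ changes at most $2P$ times. Split $Z$ into $2^{M-1}$ disjoint pairs of adjacent points. The sign $\sigma_2$ is constant on all but at most $2P$ pairs, and each such pair contains a bad point. The violation probability is therefore at least $2^{-n-1}(2^{M-1}-2P)/2^M$.

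Finally, mix this distribution with the uniform distribution on $\mathbf W$, with equal weights. This gives support $\mathbf W$ and the stated bound. ∎

For $\epsilon=2^{-n-5}$, part b) shows that $V\le\epsilon$ requires
$$P>2^{1/(32\epsilon)-3}\qquad\text{at horizon}\qquad N=O(\log(1/\epsilon)).$$
Neither more data nor a better choice of convex partition avoids this. The sample bound of [20, Theorem 4.6] grows linearly with the number of policy parameters. If each piece has its own parameters, that bound becomes exponential in $1/\epsilon$ on these instances.

The result also applies to neural policies. A feedforward ReLU network with $s$ units is affine on each of at most $2^s$ convex sets. A causal network policy with $V\le\epsilon$ therefore needs more than $2^n-3$ units, counted over the horizon.

**Remark 4.3.** Small clearance is necessary for these examples. In an instance from Section 3.1, $\mathbf w(\theta)$ is 4-Lipschitz in the maximum norm. Suppose that a safe policy always keeps $|x_k-w_k|>10+\eta$. Round each $\theta_i$ to a grid with error at most $\eta/4$, and apply the policy to the rounded trajectory. The result is causal and safe, and has at most $\lceil4/\eta\rceil^m$ convex pieces.

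### 4.2 The complexity of synthesis

Large policies do not by themselves exclude a small exact feasibility test. The next theorem does.

**Theorem 4.4.** *Deciding whether a safe causal policy exists is in AEXP(poly) in the linear case. It is AEXP(poly)-hard for the truck problem on the line with a parallelotope $\mathbf W$.*

We use two known results. First, truth of first-order sentences over $(\mathbb R,+,<,1)$ is in AEXP(poly) [1, 5]. Second, the following problem is AEXP(poly)-hard [14, Theorem 18], [11, Proposition 2.3 and Lemma 3.10]. The input is a sentence $\mathsf Q_1f_1\cdots\mathsf Q_tf_t\,\psi$, and the question is whether it is true. The $f_i$ range over Boolean functions of given arities, those of arity zero being propositional variables. The formula $\psi$ is quantifier-free, and all function arguments are propositional variables.

*Proof.* *Membership.* A safe causal policy exists exactly when
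$$\forall w_0\,\exists u_0\cdots\forall w_{N-1}\,\exists u_{N-1}\,\forall w_N\ \big[\mathbf w\in\mathbf W\Rightarrow\text{the trajectory is safe}\big].$$
Introduce auxiliary variables for $\theta$, for the states, and for the truth value of each LTL subformula at each time. Express binary coefficients by repeated doubling. This gives a sentence of polynomial length over $(\mathbb R,+,<,1)$.

*Hardness.* By Lemma 3.4 and Proposition 3.5, it suffices to translate the Boolean sentence into an equivalent open sentence. We may assume that negation occurs only in literals.

Let $T(a)=\max\{-1,\,3|a|-2\}$. A number $\xi\in[-1,1]$ *encodes* the $r$-ary function $f$ given by
$$f(b_1,\dots,b_r)=1\iff T^j(\xi)\ge0,\qquad j=\sum_{i=1}^rb_i2^{i-1}.$$
Call the code *clean* if $|T^j(\xi)|>\frac13$ for all $0\le j<2^r$. The inverse branches $y\mapsto\pm(y+2)/3$ map $(-1,1)$ into $\pm(\frac13,1)$. Composing them shows that every function has a clean code in $(-1,1)$.

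Replace each symbol $f$ by a real variable $\xi_f$ with the same quantifier. Put $\gamma_f=0$ if $f$ is existential and $\gamma_f=\frac13$ if it is universal. Define the tests
$$\mathrm{pos}_f(y):\ y>-\gamma_f,\qquad\qquad\mathrm{neg}_f(y):\ y<\gamma_f.$$
Compare them with the *exact* tests $y\ge0$ and $y<0$. For existential $f$, each test implies its exact version. For universal $f$, each is implied by its exact version. If $|y|>\frac13$, the two versions agree.

With $y_0=\xi_f$, translate the literal $f(b_1,\dots,b_r)$ into
$$\forall y_1\cdots\forall y_r\ \Big[\mathrm{pos}_f(y_r)\vee\bigvee_{i=1}^r\big(\mathrm{neg}_{b_i}(\xi_{b_i})\wedge y_i\ne y_{i-1}\big)\vee\bigvee_{i=1}^r\big(\mathrm{pos}_{b_i}(\xi_{b_i})\wedge D^T_{i-1}(y_{i-1},y_i)\big)\Big].\tag{3}$$
For a negated literal, use $\mathrm{neg}_f(y_r)$ as the first disjunct. The resulting open sentence has polynomial length.

Suppose that the tests on the $\xi_{b_i}$ are replaced by exact ones. Then exactly one sequence $y_1,\dots,y_r$ falsifies the two long disjunctions, and it ends at $T^j(\xi_f)$. Thus (3) reduces to the test of $f$ at $T^j(\xi_f)$. Since (3) and $\psi$ are monotone in their tests and literals, we obtain two implications.

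- If all existential codes are clean and $\psi$ holds for the encoded functions, then the translation of $\psi$ holds.
- If all universal codes are clean and the translation holds, then $\psi$ holds for the encoded functions.

If the Boolean sentence is true, the existential player decodes the opponent's numbers and answers with clean codes of winning functions. By the first implication, the open sentence is true. If the Boolean sentence is false, the universal player does the same, and the second implication shows that the open sentence is false. ∎

**Corollary 4.5.** *No polynomial-time algorithm converts every instance of the truck problem on the line into a mixed-integer linear program that is feasible exactly when a safe causal policy exists.*

*Proof.* Mixed-integer linear feasibility is in NP. Such an algorithm would give NEXP $\subseteq$ NP, contradicting the nondeterministic time hierarchy theorem. ∎

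## 5 Case study: affine policies in the plane

We now fix the policy to be affine, as in the first case study of [20]. The only remaining approximation in their method is the parametrization of the binary variables. We determine the cost of removing it.

**Theorem 5.1.** *Deciding whether the truck problem has a safe causal affine policy is in NP on the line and is $\exists\mathbb R$-complete in the plane.*

We reduce from the following problem. Given $\sigma\in\{\pm1\}^{n\times m}$, are there nonvertical lines $L_i$ and points $q_j$ such that $q_j$ lies strictly above $L_i$ when $\sigma_{ij}=1$, and strictly below it otherwise?

This problem is $\exists\mathbb R$-hard because stretchability of simple pseudoline arrangements is [16, 21, 15]; compare [12]. Indeed, take as columns the above/below vectors of all $1+n+\binom n2$ cells of the arrangement. An arrangement of $n$ lines cannot have more cells, and these vectors determine the combinatorial type.

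*Proof.* *Membership.* Write the policy with a block lower triangular gain matrix. On the line, $x_k-w_k$ is continuous on the connected set $\mathbf W$. A safe policy therefore keeps it on one side of $[-10,10]$, so constant binary variables lose nothing. After guessing the sides, linear programming duality gives a linear feasibility problem.

In the plane, avoiding the truck at time $k$ means that a linear system in $\theta$ is infeasible. Its coefficients are affine in the gains. Farkas' lemma expresses this by existentially quantified multipliers, and duality does the same for the input bounds. The problem is therefore in $\exists\mathbb R$.

*Construction.* Let $\theta=(\alpha,\beta)$, where $\alpha=(\alpha_1^-,\alpha_1^+,\dots,\alpha_n^-,\alpha_n^+)$ and $\beta=(\beta_1,\dots,\beta_m)$ are probability vectors. Use the moving coordinates
$$y_k=x_k-(k-1)\mathbf 1,\qquad\bar w_k=w_k-(k-1)\mathbf 1.$$
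Then $y_0=\mathbf 1$, and the input bound reads $y_{k+1}-y_k\in[-2,0]^2$.

Put $\bar w_k=(-11,0)$ for $k\equiv1$ and $\bar w_k=(0,-11)$ for $k\equiv2\pmod3$. The first $2n+m$ times divisible by 3 reveal the coordinates $\theta_l$ in turn, through $\bar w_k=(60+\theta_l,0)$.

Each of the next $nm$ such times tests one pair $(i,j)$, and the horizon ends with the last test. *All pairs with $\sigma_{ij}=1$ come first.* With $v=(6,-6)$ and $g_{ij}=2-\alpha_i^--\alpha_i^+-\beta_j$, the test is
$$\bar w_k=-(\alpha_i^+-\alpha_i^-)v+\sigma_{ij}(10+g_{ij})\mathbf 1.$$
A collision occurs at this time exactly when
$$r(\theta):=y_k+(\alpha_i^+-\alpha_i^-)v-\sigma_{ij}g_{ij}\mathbf 1\ \in\ \sigma_{ij}[0,20]^2.$$
The function $g_{ij}$ vanishes at the two vertices of $\Theta$ with $\beta_j=1$ and $\alpha_i^\pm=1$. It is at least 1 at all other vertices.

*A safe policy gives lines and points.* We claim that $y_k\in(-5,1]^2$ whenever 3 divides $k$. This holds for $k=0$. If it holds for $k$, then $y_{k+1}\in(-7,1]^2$, and safety forces the first coordinate above $-1$. Next, $y_{k+2}\in(-3,1]\times(-9,1]$, and safety forces the second coordinate above $-1$. The claim follows for $k+3$.

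At the two vertices where $g_{ij}=0$, the test $(i,j)$ therefore has values
$$r^+\in(1,7]\times(-11,-5],\qquad r^-\in(-11,-5]\times(1,7].$$
Since the policy is affine, $r(\theta)$ takes every value on the segment between them. This segment crosses the vertical axis at height $\Delta/(r_1^+-r_1^-)\in(-11,7]$, where
$$\Delta=r_1^+r_2^--r_1^-r_2^+.$$
Safety at the crossing point gives $\sigma_{ij}\Delta<0$.

On the displayed ranges, $\Delta$ increases in each of its four arguments. Also, $y_k$ is coordinatewise nonincreasing in $k$. Choose a multiple $k^*$ of 3 such that the positive tests occur at times up to $k^*$ and the negative tests occur later. Replacing $y_k$ by $y_{k^*}$ cannot raise $\Delta$ in a positive test or lower it in a negative test. So all inequalities $\sigma_{ij}\Delta<0$ hold for the single affine map $y_{k^*}$.

Write this map as
$$y_{k^*}(\theta)=\sum_i(\alpha_i^-p_i^-+\alpha_i^+p_i^+)-\sum_j\beta_jq_j.\tag{4}$$
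Then $r^\pm=p_i^\pm\pm v-q_j$. Let $L_i$ be the line through $p_i^--v$ and $p_i^++v$. It is nonvertical because $r_1^+>r_1^-$. The inequality $\sigma_{ij}\Delta<0$ says that $q_j$ lies strictly on the prescribed side of $L_i$.

*Lines and points give a safe policy.* Apply the map $(a,b)\mapsto(\tau a,\tau^2b-\tau a)$, with $\tau>0$, to a solution. This preserves the above/below relations. As $\tau\to0$, the points tend to $0$ and the lines tend to the line $a+b=0$. We may thus choose vectors $p_i^\pm\to0$ with $p_i^\pm\pm v\in L_i$, and upward normals $\nu_i\to\mathbf 1$ of $L_i$.

Let $u_k=\mathbf 1$ at all times except the last revealing time, when $u_k$ is the right-hand side of (4). This policy is causal and affine. It has $y_k=\mathbf 1$ up to that time, and $y_k$ is given by (4) afterwards. For small $\tau$, it meets the input bounds and avoids the truck outside the tests.

In test $(i,j)$, the affine function $\sigma_{ij}\nu_i^\top r(\theta)$ is negative at the two vertices with $g_{ij}=0$, because $q_j$ is on the prescribed side of $L_i$. At every other vertex it tends to $-2g_{ij}\le-2$. For small $\tau$ it is therefore negative on all of $\Theta$. Since $\nu_i$ has positive entries, $\sigma_{ij}\nu_i^\top r\ge0$ for every $r\in\sigma_{ij}[0,20]^2$. Hence no collision occurs. ∎

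Unless NP $=\exists\mathbb R$, the affine problem in the plane therefore has no exact mixed-integer linear reformulation computable in polynomial time.

## 6 Conclusions

We have determined how far partition-based policy synthesis can be improved in the worst case. In the linear case, doubly exponentially many pieces suffice whenever a safe policy exists, and one obstacle on the line can make that many necessary. The same task is AEXP(poly)-complete, and its affine version in the plane is $\exists\mathbb R$-complete. These bounds hold even when the uncertainty set is known exactly.

The instances are constructed worst cases and say little about typical driving problems with generous clearance. Our probabilistic bound concerns violation levels that are exponentially small in the horizon. We do not know whether one truck can force doubly exponentially many pieces at a constant violation level.

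## A Proof of Proposition 4.1

List the scalar coordinates of $w_0,u_0,\dots,u_{N-1},w_N$ in this order as $v_1,\dots,v_\mu$. Let $\mathcal F_\mu$ consist of the $h$ affine functions in the given inequalities. A *sign cell* of a family of functions is a maximal set on which each has a constant sign in $\{-,0,+\}$.

Let $E_\mu$ be the set of $v$ for which $\mathbf w\notin\mathbf W$ or the trajectory is safe. It is a union of sign cells of $\mathcal F_\mu$. Obtain $E_{j-1}$ from $E_j$ by quantifying $v_j$, existentially for an input and universally for a disturbance. A safe causal policy exists exactly when $E_0$ is true.

Each member of $\mathcal F_j$ that depends on $v_j$ has a root in $v_j$, which is affine in the earlier variables. Let $\mathcal F_{j-1}$ consist of the pairwise differences of these roots and the other members of $\mathcal F_j$. Then $|\mathcal F_{j-1}|\le|\mathcal F_j|^2$, so $|\mathcal F_j|\le h^{2^{\mu-j}}$.

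On a sign cell $C$ of $\mathcal F_{j-1}$, the order of the roots is fixed. Their graphs and the bands they delimit divide $C\times\mathbb R$ into at most $2|\mathcal F_j|+1$ convex sets. Each lies in one sign cell of $\mathcal F_j$. Each also contains the graph of an affine function on $C$: a root, the midpoint of two roots, an extreme root shifted by one, or zero if there are no roots. By backward induction, every $E_j$ is a union of sign cells of $\mathcal F_j$.

Now construct the policy forwards. Maintain a convex partition of the disturbance coordinates seen so far. On each cell, the inputs chosen so far are affine, and $(v_1,\dots,v_j)$ lies in one sign cell contained in $E_j$. At a disturbance coordinate, split each cell according to the graphs and bands. At an input coordinate, choose one of the affine functions above whose graph lies in $E_j$.

The resulting policy is causal and safe, and every member of $\mathcal F_\mu$ has a constant sign on each cell. The number of cells is at most
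$$\prod_{j=1}^{\mu}3h^{2^{\mu-j}}\le(3h)^{2^\mu}.\qquad∎$$
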